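\documentclass[conference,letter,10pt]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[nospace]{cite}

\newtheorem{Lemma}{\bf Lemma}
\newtheorem{Corollary}{\bf Corollary}
\newtheorem{Theorem}{\bf Theorem}
\newtheorem{Remark}{Remark}
\def\E{{\mathbf E}}
\def\Y{{\mathcal{Y}}}
\def\Z{{\mathcal{Z}}}
\allowdisplaybreaks

\begin{document}
\sloppy

\title{From Mutual Information to Leakage-Type Bounds: The Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that an event $E$ has probability at most $\alpha$ for each fixed output of an algorithm. If the input-output mutual information is $d$, then $E$ can have probability about $d/\log(1/\alpha)$ at the actual output. Maximal leakage gives a bound linear in $\alpha$, but it can be far larger than $d$. We determine the cost of passing from the first kind of guarantee to the second. Given any algorithm on $n$ samples from an alphabet $\Z$, a rank test on $rn$ samples discards the output with probability at most $\eta$ and enforces $P_{XY}(E)\le e^{\Lambda}\alpha^{1-1/p}$ for all events. For large alphabets, $\Lambda\approx (d/\eta)\log|\Z|/\log(r/p)$. In the worst case, no algorithm with nearly the same output distribution does better: the order is optimal, and so is the leading constant as $p$ and $r/p$ grow. If the mutual information is bounded under every data distribution, then $\Lambda=O(d)$ is achievable, and the number of samples this takes is $\Theta(pn^2\log|\Z|)$.
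\end{abstract}

\section{Introduction}

An algorithm that reveals little about its data cannot overfit much~\cite{Holdout,RussoZou,XuRaginsky}. Issa, Esposito and Gastpar~\cite{IEG} studied this principle for a general event $E$ involving the data $X$ and the output $Y$. Let $E_y=\{x:(x,y)\in E\}$, and suppose that $P_X(E_y)\le\alpha$ for all $y$. Mutual information gives~\cite{littleinfo,calibrating}
\begin{equation}\label{eq:MI}
P_{XY}(E)\le\frac{I(X;Y)+\log 2}{\log(1/\alpha)},
\end{equation}
whereas maximal leakage gives~\cite[Theorem 2]{IEG}
\begin{equation}\label{eq:ML}
P_{XY}(E)\le e^{\mathcal L(X\to Y)}\alpha .
\end{equation}
When $\alpha$ is exponentially small in the sample size, only the second bound decays exponentially. However, an algorithm that reveals its input with tiny probability already has large maximal leakage.

A better inequality cannot close this gap. The optimal form of~\eqref{eq:MI} is still logarithmic in $\alpha$~\cite[Proposition 1]{IEG}; see also~\cite{LFG}. Later exponential bounds therefore use stronger measures, such as Sibson's information~\cite{EGI,HD}, and Steinke and Zakynthinou~\cite{CMI} list the lack of high-probability guarantees among the limitations of their framework. One can instead try to modify the algorithm. Strong guarantees for general events are known to follow from differential privacy or replicability~\cite{RRST,stable,LCZ}. For mutual information, the equivalences known to us concern which binary classes are learnable, and they do not preserve the sample size~\cite{zoo}.

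We show that a mutual information bound can always be converted into a bound of nearly the form~\eqref{eq:ML}, with a constant factor more samples (Theorem~\ref{thm:rank}). The conversion does not use the data distribution. Its exponent is, roughly, the mutual information multiplied by the maximal leakage \emph{per sample}. We then prove that the resulting trade-off between sample size and exponent is optimal among all conversions (Theorem~\ref{thm:opt}). Finally, we find the sample size at which the extra factor disappears for algorithms whose mutual information is bounded under all data distributions (Theorem~\ref{thm:free}). The results are information-theoretic, and we make no claim of computational efficiency.

\section{Main Results}

Alphabets are finite and logarithms are natural. An algorithm is a channel $A(y|s)$ from $\Z^n$ to $\Y$. We write $I_P(A)$ for $I(S;Y)$ when $S\sim P^n$ and $Y\sim A(\cdot|S)$.

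Let $B$ be an algorithm on $N$ samples, with input $X\sim P^N$ and output $Y$. We call $B$ an \emph{$(\eta,p,\Lambda)$-simulation} of $A$ at $P$ if the output distributions of $A$ and $B$ are within $\eta$ in total variation, and
\begin{equation}\label{eq:goal}
P_{XY}(E)\le e^{\Lambda}\alpha^{1-1/p}
\end{equation}
for all $\alpha$ and all events $E$ with $\max_yP_X(E_y)\le\alpha$. As $p\to\infty$, \eqref{eq:goal} takes the form~\eqref{eq:ML}. The event may involve all $N$ samples, including those that produced $Y$.

\subsection{Rank Bound}

Arrange $N=rn$ i.i.d.\ samples in an array $X$ with $n$ rows and $r$ columns, and run $A$ on the first column $S$. Each $u\in[r]^n$ selects an alternative training set $x_u=(x_{1u_1},\dots,x_{nu_n})$. For an array $x$ with first column $s$, define the \emph{rank}
\[
R(x,y)=r^{-n}\big|\{u: A(y|x_u)\ge A(y|s)\}\big|.
\]
This is the $p$-value of a permutation test. It is small when few alternative training sets explain $y$ as well as the true one.

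Define the \emph{per-sample leakage} $\lambda$ of $A$ as the least number such that
\[
\sum_{y}\max_{s_T}A(y|s_T,s_{T^c})\le e^{\lambda|T|}
\]
for all $T\subseteq[n]$ and all $s_{T^c}$. Always $\lambda\le\log|\Z|$. Also, $\lambda$ is at most the maximal leakage of $A$ under an input of full support.

\begin{Theorem}\label{thm:rank}
Let $\ell>0$, and let $p,q>1$ satisfy $\theta:=(1-1/q)r/p\ge1$. For every $A$ and $P$,
\begin{equation}\label{eq:complete}
P_{XY}(R<e^{-\ell})\le\frac{I_P(A)+\log2}{\ell}.
\end{equation}
Moreover, for every $E$ with $\max_yP_X(E_y)\le\alpha$,
\begin{equation}\label{eq:sound}
P_{XY}\big(E\cap\{R\ge e^{-\ell}\}\big)\le e^{q\ell+ne^{\lambda}\theta^{-q}}\alpha^{1-1/p}.
\end{equation}
\end{Theorem}

The proof uses a hypercontractive inequality for the operator $\Phi g(x)=r^{-n}\sum_ug(x_u)$. The tensorization step is classical~\cite{AG}, and correction terms indexed by subsets also appear in global hypercontractivity~\cite{KLLM}. Norms are taken with respect to $P_X$.

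\begin{Lemma}\label{lem:hyper}
With $p,q,\theta$ as above, every $g:\Z^n\to\mathbb R_+$ satisfies
\[
\|\Phi g\|_{pq}^q\le\sum_{T\subseteq[n]}\theta^{-q|T|}\,\E\max_{s_T}g(s_T,S_{T^c})^q .
\]
\end{Lemma}

\begin{IEEEproof}
Let $\sigma=p/r<1$. We first show that
\begin{equation}\label{eq:scalar}
e^{q\sigma(t-1)}\le1+\sigma(t^q-1),\qquad 0\le t\le\theta .
\end{equation}
The function $\log(1+\sigma(t^q-1))-q\sigma(t-1)$ vanishes at $t=1$. Its derivative has the sign of $\psi(t)=t^{q-1}-\sigma t^q-(1-\sigma)$. Now $\psi(1)=0$, and $\psi'(t)=t^{q-2}(q-1-q\sigma t)\ge0$ on $(0,\theta]$. Hence the function is minimized over $[0,\theta]$ at $t=1$, which proves~\eqref{eq:scalar}.

Let $n=1$. By scaling, assume that $\E g^q+\theta^{-q}\max g^q=1$. Then $\E g^q\le1$ and $g\le\theta$. Using $t\le e^{t-1}$, the independence of the $r$ samples, and~\eqref{eq:scalar},
\begin{align*}
\E(\Phi g)^{pq}&\le\E e^{pq(\Phi g-1)}=\big(\E e^{q\sigma(g-1)}\big)^r\\
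&\le\big(1+\sigma(\E g^q-1)\big)^r\le1 .
\end{align*}
This is the claim for $n=1$.

For $n>1$, let $\Phi'$ be the operator on rows $2,\dots,n$, and set $G(z)=\|\Phi'g(z,\cdot)\|_{pq}$. When the first row is fixed, the triangle inequality bounds the $L^{pq}$ norm of $\Phi g$ over the other rows by $\frac1r\sum_jG(x_{1j})$. The case $n=1$ then gives
\[
\|\Phi g\|_{pq}^q\le\E G^q+\theta^{-q}\max_zG(z)^q .
\]
Bound $G(z)^q$ by the induction hypothesis, and move $\max_z$ inside the sum and the expectation. The two terms give the sets $T$ with $1\notin T$ and $1\in T$, respectively.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:rank}]
Fix $y$, and apply independent uniform cyclic shifts to the rows of $X$. This preserves the law of $X$ and the multiset $\{A(y|X_u)\}_u$, and it makes the first column a uniformly chosen $X_u$. Hence $P_X(R(X,y)<e^{-\ell})\le e^{-\ell}$. Since $I(X;Y)=I_P(A)$, \eqref{eq:complete} follows from~\eqref{eq:MI}.

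Let $g_y=A(y|\cdot)^{1/q}$. By the definition of the rank, $\Phi g_y(x)\ge R(x,y)g_y(s)$. Therefore
\begin{equation}\label{eq:dom}
A(y|s)\,\mathbb I\{R(x,y)\ge e^{-\ell}\}\le e^{q\ell}\big(\Phi g_y(x)\big)^q .
\end{equation}
By H\"older's inequality, the left-hand side of~\eqref{eq:sound} is at most $e^{q\ell}\alpha^{1-1/p}\sum_y\|\Phi g_y\|_{pq}^q$. By Lemma~\ref{lem:hyper} and the definition of $\lambda$,
\[
\sum_y\|\Phi g_y\|_{pq}^q\le\sum_{T}(e^{\lambda}\theta^{-q})^{|T|}\le e^{ne^\lambda\theta^{-q}},
\]
which proves~\eqref{eq:sound}.
\end{IEEEproof}

\begin{Corollary}\label{cor:sim}
Let $p>1$, $r>2p$ and $\ell=(d+\log2)/\eta$. Let $B$ output $Y$ if $R\ge e^{-\ell}$, and a fixed symbol otherwise. Then $B$ satisfies~\eqref{eq:goal} for every $P$, with
\begin{equation}\label{eq:Lambda}
\Lambda=2+\frac{d+\log2}{\eta}\max\Big\{2,\frac{\lambda+\log n}{\log(r/2p)}\Big\}.
\end{equation}
It is an $(\eta,p,\Lambda)$-simulation of $A$ at every $P$ with $I_P(A)\le d$.
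\end{Corollary}

\begin{IEEEproof}
Let $q$ be the maximum in~\eqref{eq:Lambda}. Then $\theta\ge r/2p$, so $ne^\lambda\theta^{-q}\le1$. The fixed symbol adds at most $\alpha$ to the probability in~\eqref{eq:sound}, and $\alpha+e^{q\ell+1}\alpha^{1-1/p}\le e^{q\ell+2}\alpha^{1-1/p}$. The bound on total variation follows from~\eqref{eq:complete}.
\end{IEEEproof}

\begin{Remark}
Like maximal leakage, $R$ and $\lambda$ can be evaluated without knowing $P$. Suppose that $Y$ is the transcript of an adaptive analysis. The analyst's choices contribute a factor to $A(y|s)$ that does not depend on $s$, so $R$ can also be evaluated without knowing the analyst's strategy.
\end{Remark}

\begin{Remark}
Mutual information was used only to bound the probability of one event, whose sections have probability at most $e^{-\ell}$. Any other measure of dependence that bounds such probabilities can take its place.
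\end{Remark}

\subsubsection{Comparison with existing bounds}

Take $p=2$ and $r=8$. For fixed $\eta$ and $d\ge1$, \eqref{eq:Lambda} gives $\Lambda=O(d(\lambda+\log 2n))$. To guarantee $P_{XY}(E)\le\delta$, the bound~\eqref{eq:MI} needs $\log(1/\alpha)\ge(d+\log 2)/\delta$. After the rank test, $\log(1/\alpha)\ge2\Lambda+2\log(1/\delta)$ suffices.

The assumption on the sections can also be dropped. Treating separately the outputs with $P_X(E_y)>\alpha$ gives $P_{XY}(E)\le e^\Lambda\sqrt\alpha+P_XP_Y(E)/\alpha$ for every $\alpha>0$. Hence $B$ satisfies
\[
P_{XY}(E)\le2\big(e^{2\Lambda}P_XP_Y(E)\big)^{1/3}\quad\text{for all }E.
\]

The array $X$ is a version of the supersample of~\cite{CMI}. The tail bounds known in that setting~\cite{HD} apply to events that are rare \emph{conditionally on the unordered rows}, such as a large gap between the empirical risks of two columns. For those events, \eqref{eq:dom} with $q=1$ already bounds the left-hand side of~\eqref{eq:sound} by $e^\ell$ times the largest conditional probability. That argument gives nothing for a symmetric test computed from the whole sample, whose conditional probability of rejection is $0$ or $1$. Lemma~\ref{lem:hyper} removes this restriction.

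\subsubsection{Bound using lautum information}

The factor $\lambda+\log n$ is unnecessary when the lautum information $L(S;Y)=D(P_SP_Y\|P_{SY})$ is also small. Let $S'$ be the second column, and keep $Y$ only if $A(Y|S)\le e^\ell A(Y|S')$. A similar test is used in~\cite{VKB}. The variable $\log(A(Y|S)/A(Y|S'))$ has mean $I(S;Y)+L(S;Y)$, and its negative part has mean at most $1$. So $Y$ is discarded with probability at most $(I(S;Y)+L(S;Y)+1)/\ell$. A kept output satisfies $A(y|s)\le(e^{\ell}A(y|s)A(y|s'))^{1/2}$. By the Cauchy--Schwarz inequality, kept outputs contribute at most $(e^\ell\alpha)^{1/2}$ to $P_{XY}(E)$.

\subsection{Matching Lower Bound}

Let $\Lambda^\star$ be the infimum of those $\Lambda$ with the following property: for every algorithm $A$ on $\Z^n$, some algorithm on $N=rn$ samples is an $(\eta,p,\Lambda)$-simulation of $A$ at all $P$ with $I_P(A)\le d$. The simulation may be tailored to $A$, and nothing is required of it at other distributions.

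\begin{Theorem}\label{thm:opt}
Fix $\eta\in(0,1)$, and let
\[
\Lambda_0=\frac d\eta\cdot\frac{\log|\Z|}{\log(r/p)} .
\]
There is a constant $C=C(\eta)$ such that $\Lambda_0/C\le\Lambda^\star\le C\Lambda_0$ whenever $p\ge2$, $r\ge Cp$, $|\Z|\ge N^C$ and $C\log(r/p)\le d\le n$. Within this range,
\[
\Lambda^\star/\Lambda_0\to1
\]
as $p$, $r/p$, $\log|\Z|/\log N$ and $d/\log(r/p)$ tend to infinity.
\end{Theorem}

The idea of the proof is that a point seen only a few times may be an atom of $P$, or it may come from a diffuse part of $P$. A simulation has to report such points in the first case, so it also reports them in the second. The next lemma quantifies the consequence.

\begin{Lemma}\label{lem:spread}
Let $\Omega_1,\dots,\Omega_t\subset\Z$ be disjoint sets of size $b$, and let $P_0$ be a distribution supported outside them. Let $0<a<1/t$ and $0<w\le1$. For $v\in\prod_i\Omega_i$, define
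\begin{align*}
P_v&=(1-ta)P_0+a\textstyle\sum_i\delta_{v_i},\\
P'&=(1-twa)P_0+wa\textstyle\sum_i\mathrm{Unif}(\Omega_i).
\end{align*}
Draw $v$ uniformly, then $X\sim P_v^N$ and $Y\sim B(\cdot|X)$. Suppose that for some function $\hat v$ and integers $c_1,\dots,c_t$, with probability at least $\gamma$, we have $\hat v(Y)=v$ and $X$ has exactly $c_i$ entries in each $\Omega_i$. If $B$ satisfies~\eqref{eq:goal} at $P'$, then
\[
e^\Lambda\ge\gamma\,b^t(w/b)^{(c_1+\dots+c_t)/p}.
\]
\end{Lemma}

\begin{IEEEproof}
Let $c=\sum_ic_i$. Let $F_v$ be the set of $x$ that, for each $i$, have exactly $c_i$ entries in $\Omega_i$, all equal to $v_i$. On $F_v$ we have $(P')^N=\zeta P_v^N$, where
\[
\zeta=\Big(\frac wb\Big)^c\Big(\frac{1-twa}{1-ta}\Big)^{N-c}\ge\Big(\frac wb\Big)^c .
\]
Define $E$ by $E_y=F_{\hat v(y)}$. Under $P'$, each section has probability at most $\zeta$, and $E$ has probability
\[
\zeta\sum_v\sum_{x\in F_v}P_v^N(x)\,B(\{y:\hat v(y)=v\}|x)\ge\zeta b^t\gamma .
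\]
Thus $\zeta b^t\gamma\le e^\Lambda\zeta^{1-1/p}$, which gives the claim.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:opt}]
Both upper bounds follow from Corollary~\ref{cor:sim} and $\lambda\le\log|\Z|$.

For the lower bounds, fix $0<\epsilon\le\min\{1/4,1-\eta\}$. Let $J\ge1$ and $M\ge\max\{16,1/\epsilon\}$ be integers, chosen below, with
\begin{equation}\label{eq:load}
M\Big(\frac{er}{(J+1)M}\Big)^{J+1}\le\frac{\epsilon^2\eta}{4}.
\end{equation}
Set
\[
\kappa=\Big\lfloor\frac{d}{(1+\epsilon)\eta(\log M+3)}\Big\rfloor,\qquad b=\Big\lfloor\frac{|\Z|}{nM}\Big\rfloor .
\]
Our choices will ensure that $32/\epsilon^3\le\kappa\le n$ and $b\ge3$.

\emph{The algorithm.} Choose $nM$ disjoint cells of size $b$ in $\Z$, and call $\kappa M$ of them special. With probability $(1+\epsilon)\eta$, $A$ outputs the set of sample points that lie in special cells. Otherwise it outputs the empty set. Let $v$ consist of one uniformly random point from each cell, and let $P_v$ be uniform on $v$.

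We will use the distributions $P_v$, and those distributions $P'$ of Lemma~\ref{lem:spread} that arise from $P_v$ by spreading $t\le\kappa$ special cells, with $a=1/(nM)$ and $w=1/\log b$. We check that $I_P(A)\le d$ for all of them. An atom in an unspread cell is sampled with probability at most $1/(M-1)$. A point of a spread cell is sampled with probability at most $w/(Mb)$. An indicator of mean at most $z\le 1$ has entropy at most $z\log(e/z)$. So the set of special sample points has entropy at most
\[
\kappa M\frac{\log(e(M-1))}{M-1}+t\frac{\log(eMb\log b)}{M\log b},
\]
which is at most $\kappa(\log M+3)$. Conditioning on the coin of $A$ now gives $I_P(A)\le d$.

\emph{A simulation reports rarely seen points.} Under $P_v^n$, the number of occupied special cells has mean between $(1-\epsilon/2)\kappa$ and $\kappa$. Its variance is at most $\kappa$, since the occupancy indicators are negatively correlated. By Chebyshev's inequality, the number is at least $(1-\epsilon)\kappa$ with probability at least $1-\epsilon/8$. So for any $(\eta,p,\Lambda)$-simulation $B$, the event
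\[
Y\subseteq v,\qquad |Y|\ge(1-\epsilon)\kappa
\]
has probability at least $(1+\epsilon)(1-\epsilon/8)\eta-\eta\ge3\epsilon\eta/4$.

The expected number of special cells that receive more than $J$ of the $N$ samples is at most $\kappa M\binom N{J+1}(nM)^{-J-1}$. By~\eqref{eq:load} and Markov's inequality, there are more than $\epsilon\kappa$ such cells with probability at most $\epsilon\eta/4$. Let $t=\lceil(1-2\epsilon)\kappa\rceil$. With probability at least $\epsilon\eta/2$, then, $Y\subseteq v$ and $Y$ meets $t$ special cells that each received at most $J$ samples.

There are at most $\binom{\kappa M}t(J+1)^t\le(2eM(J+1))^t$ choices of these cells and their counts. Fix the most likely choice. Then fix the points of $v$ in all other cells so that the conditional probability is no smaller. Lemma~\ref{lem:spread} applies with $\gamma=\frac{\epsilon\eta}2(2eM(J+1))^{-t}$, where $\hat v$ reads off the point of $Y$ in each chosen cell. It gives
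\begin{multline}\label{eq:lower}
\Lambda\ge t\Big[\log b-\frac Jp\log(b\log b)\\
-\log\big(2eM(J+1)\big)\Big]-\log\frac2{\epsilon\eta}.
\end{multline}

\emph{Choice of parameters.} Let $\rho=r/p$. For the first claim, take $\epsilon=\min\{1/4,1-\eta\}$, $J=\lfloor p/2\rfloor$ and $M=\lceil\rho^3\rceil$. The left-hand side of~\eqref{eq:load} is then at most $4e^2/\rho$. For large $C$, all the conditions above hold, and the bracket in~\eqref{eq:lower} is at least $\frac14\log|\Z|$. Since $t$ is of order $d/\log\rho$, the claim follows.

For the limit, fix a small $\epsilon$, and take $J=\lfloor\epsilon p\rfloor$ and $M=\lceil\rho^{1+\epsilon}\rceil$. The left-hand side of~\eqref{eq:load} is at most $2\rho^{1+\epsilon}(e/(\epsilon\rho^{\epsilon}))^{J+1}$, which tends to $0$. The other conditions also hold eventually. The bracket is at least $(1-\epsilon-o(1))\log|\Z|$, so
\[
\liminf\frac{\Lambda^\star}{\Lambda_0}\ge\frac{(1-\epsilon)(1-2\epsilon)}{(1+\epsilon)^2}.
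\]
Letting $\epsilon\to0$ completes the proof.
\end{IEEEproof}

\subsection{Distribution-Free Bounds}

The algorithm in the last proof has large mutual information under some data distributions. Many bounds on $I_P(A)$, such as those derived from differential privacy, hold for all $P$. For such algorithms, the factor $\log|\Z|$ can be moved from the exponent to the sample size, at a cost that is quadratic in $n$. In this subsection, a simulation must be valid at every $P$.

\begin{Theorem}\label{thm:free}
Let $p\ge2$.

(i) If $I_P(A)\le d$ for all $P$, then $A$ has an $(\eta,p,\Lambda)$-simulation with
\[
\Lambda=2+\frac{4(d+\log2)}\eta,\quad N=n+2\lceil p\rceil\Big\lceil\frac{8n^2\log|\Z|}\eta\Big\rceil .
\]

(ii) There are absolute constants $c,C>0$ with the following property. Suppose that $1\le K\le n/64$, that
\[
C\log(Nn\log|\Z|)\le d\le c\log|\Z|/K,
\]
and that $N\le cpn^2\log|\Z|/K^2$. Then some $A$ with $I_P(A)\le d$ for all $P$ has no $(1/4,p,Kd)$-simulation on $N$ samples.
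\end{Theorem}

In the range of (ii), with $\eta=1/4$ and any fixed $K\ge32$, achieving $\Lambda\le Kd$ therefore takes $\Theta(pn^2\log|\Z|)$ samples in the worst case.

Part (i) combines the finite de Finetti argument of~\cite{BGK} with a minimax step of the kind used in~\cite{Sandroni}.

\begin{IEEEproof}[Proof of (i)]
Let $\eta_0=\eta/4$, $\ell=(d+\log2)/\eta_0$ and $m=\lceil2n^2\log|\Z|/\eta_0\rceil$. For a distribution $Q$ on $\Y$, let
\[
\phi(Q,s)=\sum_y\big(A(y|s)-e^\ell Q(y)\big)_+\in[0,1].
\]
This is convex and continuous in $Q$. Under any $P$, the output marginal satisfies $\E\phi(P_Y,S)\le\eta_0$, by~\eqref{eq:MI} applied to the event $A(y|s)>e^\ell P_Y(y)$.

We claim that some map $w\mapsto Q_w$ on $\Z^m$ satisfies
\begin{equation}\label{eq:prior}
\E\phi(Q_W,S)\le2\eta_0\quad\text{for all }P,
\end{equation}
where $(W,S)\sim P^{m+n}$. These maps form a compact convex set. By the minimax theorem, it suffices to find one for each finite mixture of i.i.d.\ laws.

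Let $Z_1,Z_2,\dots$ follow such a mixture. Let $H_t=H(Z_{t+1}|Z_1^t)$, and let $\bar P_t$ be the conditional law of $Z_{t+1}$ given $Z_1^t$. By exchangeability,
\[
\E D\big(P_{Z_{t+1}^{t+n}|Z_1^t}\,\big\|\,\bar P_t^n\big)=\sum_{i=1}^{n-1}(H_t-H_{t+i}).
\]
The sum over $0\le t<m$ telescopes to at most $\binom n2\log|\Z|$. So the expected divergence is at most $\eta_0/4$ for some $t<m$. Compute $\bar P_t$ from the first $t$ entries of $w$, and let $Q_w$ be the output marginal of $A$ under $\bar P_t^n$. The Donsker--Varadhan inequality, together with $e^\phi\le1+(e-1)\phi$, gives $\E\phi(Q_W,S)\le\eta_0/4+(e-1)\eta_0\le2\eta_0$. This proves~\eqref{eq:prior}.

Let $k=\lceil p\rceil$, and split the data into $S$ and $W_1,\dots,W_{2k}$. Let $\tilde Q(y)$ be the $k$th largest of the numbers $Q_{W_j}(y)$. Draw $Y\sim A(\cdot|S)$, and keep it with probability $\min\{1,e^\ell\tilde Q(Y)/A(Y|S)\}$. Otherwise output a fixed symbol.

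At least $k$ of the numbers $Q_{W_j}(y)$ are at most $\tilde Q(y)$. So $Y$ is discarded with probability at most $\frac1k\sum_j\E\phi(Q_{W_j},S)\le\eta$. Next, $\tilde Q(y)^k$ is at most the sum of all products of $k$ of these numbers. By independence,
\[
\|\tilde Q(y)\|_k\le\tbinom{2k}k^{1/k}\E Q_W(y)\le4\,\E Q_W(y).
\]
H\"older's inequality and a sum over $y$ give $P_{XY}(E)\le\alpha+4e^\ell\alpha^{1-1/k}\le e^{\ell+2}\alpha^{1-1/p}$.
\end{IEEEproof}

In part (ii), the algorithm runs a pairwise test that diffuse distributions fail. We use atoms of two different weights to force a simulation to report rarely seen points, a device related to the lower bounds for private sampling in~\cite{RSSS}.

\begin{IEEEproof}[Proof of (ii)]
Set $\xi=1/(32K)$, $\beta=(n\xi)^{-2}\le1/4$, $b=\lfloor e^{4Kd}\rfloor$ and $V=\lfloor|\Z|/b\rfloor$. Set also $J=\lfloor p/2\rfloor$, $h=\lceil2N/J\rceil$ and $m=33h$. For small $c$ and large $C$, the hypotheses give
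\[
V\ge|\Z|^{1/2}\ge e^{2d},\quad \beta m\le\tfrac14\log V,\quad m\le b/2 .
\]
Give each label $1,\dots,b$ to $V$ points of $\Z$, and label $0$ to the remaining points. Let $m_0$ be a prime between $m_1=\lceil n\xi^{-2}\log|\Z|\rceil$ and $2m_1$.

\emph{A graph on $\Z$.} Join each pair of distinct points independently with probability $\beta$. Call a tuple \emph{free} if no two of its entries are joined. We show that, with positive probability, the graph has both of the following properties.

(a) For all $1\le k\le n$ and all distributions $\nu$ on $\Z$,
\[
\nu^k(\text{free})\le(1-\beta)^{\binom k2}+\xi+(nm_0)^2\max_z\nu(z).
\]

(b) Let $F$ be any set of fewer than $m$ points, and take any nonzero label absent from $F$. The number of points with that label and no neighbor in $F$ is between $\frac12$ and $\frac32$ times $V(1-\beta)^{|F|}$.

For (a), take an array $(z_{ij})$ of distinct points, with $i\in[k]$ and $j\in\mathbb F_{m_0}$. Its $m_0^2$ lines $(z_{i,j+j'i})_{i\in[k]}$, where $j,j'\in\mathbb F_{m_0}$, pairwise share at most one point. So they are free independently, each with probability $(1-\beta)^{\binom k2}$. By Hoeffding's inequality, the free fraction exceeds its mean by more than $\xi$ with probability at most $e^{-2\xi^2m_0^2}\le|\Z|^{-2nm_0}$. There are at most $n|\Z|^{nm_0}$ arrays, so with probability more than $1/2$ this happens for none of them. Now fill an array with i.i.d.\ draws from $\nu$. Each line has law $\nu^k$, and some entry is repeated with probability at most $(nm_0)^2\max_z\nu(z)$. This gives (a).

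In (b), each count is binomial with mean at least $Ve^{-2\beta m}\ge\sqrt V\ge e^d$. By the Chernoff bound and a union bound, (b) fails with probability at most $2b|\Z|^m\exp(-e^d/12)<1/2$. Fix a graph with both properties.

\emph{The algorithm.} Let $A$ output the label of $S_1$ if $S$ is free, and $0$ otherwise. Fix $P$, and call $z$ \emph{rare} if $P(z)\le a_0:=(\xi/(nm_0))^2$. We claim that
\begin{equation}\label{eq:rare}
\Pr(S_1\text{ is rare and }S\text{ is free})\le4\xi .
\end{equation}
This is clear if the rare points have total mass at most $\xi$. Otherwise, their conditional law $\nu$ has atoms of mass at most $a_0/\xi$. Condition on the number $k$ of rare entries of $S$. By symmetry and (a), the probability in~\eqref{eq:rare} is at most
\[
\max_{k\ge 1}\frac kn e^{-\beta(k-1)^2/2}+2\xi\le\frac{1+\beta^{-1/2}}n+2\xi\le4\xi .
\]
Outside the event in~\eqref{eq:rare}, $Y$ takes at most $1+1/a_0$ values. Hence
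\[
I_P(A)\le\log2+\log(1+1/a_0)+4\xi\log(b+1)\le d,
\]
since the last term is at most $d/2+1$ and $\log(1/a_0)=O(\log(n\log|\Z|))$.

\emph{A simulation reports rarely seen points.} Draw $v=(v_1,\dots,v_m)$ uniformly among the free tuples with distinct nonzero labels. Such tuples exist by (b). Call $h$ of the indices heavy and the other $32h$ light. Let $P_v$ give $v_j$ mass $1/(2h)$ if $j$ is heavy, and $1/(64h)$ if $j$ is light. Under $P_v$, $A$ outputs the label of a light point with probability $1/2$. A $(1/4,p,\Lambda)$-simulation $B$ therefore does so with probability at least $1/4$.

Generate the input of $B$ as $(v_{i_1},\dots,v_{i_N})$, where the index sequence $\mathbf i$ is independent of $v$. Let $c_j$ be the number of occurrences of $j$ in $\mathbf i$. Let $\pi(j,\mathbf i)$ be the probability that the sequence is $\mathbf i$ and $Y$ is the label of $v_j$. For light $j$ and heavy $j'$, let $\mathbf i'$ be $\mathbf i$ with the symbols $j$ and $j'$ interchanged. Since $v$ is exchangeable,
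\[
\pi(j',\mathbf i')=32^{c_j-c_{j'}}\pi(j,\mathbf i).
\]
The factor is at least $32^2$ if $c_j>J>c_{j'}$. For every $\mathbf i$, at least $h/2$ heavy indices have $c_{j'}<J$, because $N/J\le h/2$. Each pair $(j',\mathbf i')$ arises from at most $32h$ pairs $(j,\mathbf i)$. Hence
\[
\frac h2\cdot32^2\sum_{j\text{ light}}\ \sum_{\mathbf i:\,c_j>J}\pi(j,\mathbf i)\le32h,
\]
so the double sum is at most $1/16$.

It follows that, for some light $j$ and some integer $0\le c_\ast\le J$, the event that $c_j=c_\ast$ and $Y$ is the label of $v_j$ has probability at least $\gamma=1/(200h(N+1))$. Fix the other entries of $v$ so that this remains true. By (b), each label of $v_j$ then has conditional probability at most $6/b$. So the conditional law of $v_j$ is a mixture of uniform laws on sets $\Omega$ of $\lfloor b/6\rfloor$ points with distinct labels. Fix $\Omega$ so that the probability is still at least $\gamma$.

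Apply Lemma~\ref{lem:spread} to $\Omega$ with $t=1$ and $w=1$, where $\hat v(y)$ is the point of $\Omega$ with label $y$. Since $c_\ast\le p/2$ and $h\le 2N$,
\[
\Lambda\ge\tfrac12\log\lfloor b/6\rfloor-\log\big(400N(N+1)\big)>Kd
\]
for large $C$.
\end{IEEEproof}

\begin{thebibliography}{20}

\bibitem{Holdout}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Generalization in adaptive data analysis and holdout reuse,'' in \emph{Proc. NeurIPS}, 2015.

\bibitem{RussoZou}
D.~Russo and J.~Zou, ``Controlling bias in adaptive data analysis using information theory,'' in \emph{Proc. AISTATS}, 2016.

\bibitem{XuRaginsky}
A.~Xu and M.~Raginsky, ``Information-theoretic analysis of generalization capability of learning algorithms,'' in \emph{Proc. NeurIPS}, 2017.

\bibitem{IEG}
I.~Issa, A.~R. Esposito, and M.~Gastpar, ``Strengthened information-theoretic bounds on the generalization error,'' in \emph{Proc. IEEE ISIT}, 2019, arXiv:1903.03787.

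\bibitem{littleinfo}
R.~Bassily, S.~Moran, I.~Nachum, J.~Shafer, and A.~Yehudayoff, ``Learners that use little information,'' in \emph{Proc. ALT}, 2018.

\bibitem{calibrating}
V.~Feldman and T.~Steinke, ``Calibrating noise to variance in adaptive data analysis,'' in \emph{Proc. COLT}, 2018.

\bibitem{LFG}
Y.~Liu, Y.~Fan, and D.~G\"und\"uz, ``Tighter information-theoretic generalization bounds via a novel class of change of measure inequalities,'' arXiv:2602.07999, 2026.

\bibitem{EGI}
A.~R. Esposito, M.~Gastpar, and I.~Issa, ``Generalization error bounds via R\'enyi-, $f$-divergences and maximal leakage,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, 2021.

\bibitem{HD}
F.~Hellstr\"om and G.~Durisi, ``Generalization bounds via information density and conditional information density,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~1, 2020.

\bibitem{CMI}
T.~Steinke and L.~Zakynthinou, ``Reasoning about generalization via conditional mutual information,'' in \emph{Proc. COLT}, 2020.

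\bibitem{RRST}
R.~Rogers, A.~Roth, A.~Smith, and O.~Thakkar, ``Max-information, differential privacy, and post-selection hypothesis testing,'' in \emph{Proc. FOCS}, 2016.

\bibitem{stable}
M.~Bun, M.~Gaboardi, M.~Hopkins, R.~Impagliazzo, R.~Lei, T.~Pitassi, S.~Sivakumar, and J.~Sorrell, ``Stability is stable: Connections between replicability, privacy, and adaptive generalization,'' in \emph{Proc. STOC}, 2023.

\bibitem{LCZ}
C.~H. Lampert, M.~Cairney-Leeming, and H.~Zakerinia, ``From privacy to generalization: Linear max-information bounds for differentially private learning algorithms,'' arXiv:2605.26222, 2026.

\bibitem{zoo}
S.~Moran, H.~Schefler, and J.~Shafer, ``The Bayesian stability zoo,'' in \emph{Proc. NeurIPS}, 2023.

\bibitem{AG}
R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.

\bibitem{KLLM}
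P.~Keevash, N.~Lifshitz, E.~Long, and D.~Minzer, ``Hypercontractivity for global functions and sharp thresholds,'' \emph{J. Amer. Math. Soc.}, vol.~37, 2024.

\bibitem{VKB}
N.~Vyas, S.~Kakade, and B.~Barak, ``On provable copyright protection for generative models,'' in \emph{Proc. ICML}, 2023.

\bibitem{BGK}
M.~Berta, L.~Gavalakis, and I.~Kontoyiannis, ``A third information-theoretic approach to finite de Finetti theorems,'' arXiv:2304.05360, 2023.

\bibitem{Sandroni}
A.~Sandroni, ``The reproducible properties of correct forecasts,'' \emph{Int. J. Game Theory}, vol.~32, 2003.

\bibitem{RSSS}
S.~Raskhodnikova, S.~Sivakumar, A.~Smith, and M.~Swanberg, ``Differentially private sampling from distributions,'' in \emph{Proc. NeurIPS}, 2021.

\end{thebibliography}

\end{document}
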